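# Non-monotone Lattice Submodular Function Maximization with Nearly Optimal Quantum Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative lattice submodular function on $\{0,1,\dots,B\}^n$, assuming neither monotonicity nor diminishing returns. Given an exact value oracle for an integer-valued function, our quantum algorithm achieves an expected approximation ratio of $\frac12-\epsilon$ with $\sqrt B\cdot\mathrm{poly}(\log(nB),1/\epsilon)$ queries. For constant $\epsilon$, this is the cost of searching a single coordinate, up to polylogarithmic factors. In contrast, a classical algorithm needs $\Omega(nB/\log B)$ queries for any constant ratio once $B$ is large enough. We also show that every constant ratio above $\frac14$ requires $\Omega(\sqrt B+\log n/\log\log n)$ quantum queries. For set functions, this matches the known upper bound up to a $\log\log n$ factor.

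## 1 Introduction

Submodularity is a common way of modelling coverage, diversity, and influence. A set function $f:2^E\to\mathbb R$ on a ground set $E$ of size $n$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq E$. When $f$ is non-negative, the double greedy algorithm (Buchbinder et al. 2012) attains half of its maximum in expectation with $O(n)$ evaluations. A classical algorithm needs exponentially many evaluations for any better constant (Feige, Mirrokni, and Vondrák 2011).

In allocation and pricing problems, we choose a level for each element rather than a subset. A function on integer vectors is *lattice submodular* if
$$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$$
for all $x$ and $y$, with the maximum and minimum taken in each coordinate. It is *DR-submodular* if it is also concave along every coordinate.

Soma and Yoshida (2017) showed that a DR-submodular function on a box of side $B$ can be maximized within a factor close to $\frac12$ with only polylogarithmic dependence on $B$. They also explained why the concavity cannot simply be dropped: every function of one variable is lattice submodular, so the general problem contains unstructured search over $B+1$ levels.

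This obstruction involves just one coordinate. We ask how much more the other $n-1$ coordinates cost. Classically, they multiply the number of queries by about $n$. For a quantum algorithm, they turn out to be almost free.

### Our contributions

We consider the problem
$$\text{maximize } f(x)\quad\text{subject to } x\in\{0,\dots,B\}^E, \tag{1}$$
where $f$ is lattice submodular with values in $\{0,\dots,N-1\}$. We are given the oracle $|x\rangle|v\rangle\mapsto|x\rangle|v+f(x)\bmod N\rangle$ and its inverse. This is equivalent to the XOR oracle up to a factor of two. We count queries in the worst case, and do not count other operations. An algorithm has *ratio* $\alpha$ if its output has expected value at least $\alpha\,\mathrm{OPT}$, where $\mathrm{OPT}=\max f$. We prove the following.

- Ratio $\frac12-\epsilon$ is achievable with $\sqrt B\cdot\mathrm{poly}(\log(nB),1/\epsilon)$ quantum queries, regardless of $N$ (Theorem 10).
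- Every constant ratio above $\frac14$ requires $\Omega(\sqrt B+\log n/\log\log n)$ quantum queries (Theorem 12).
- Every constant ratio $\alpha>0$ requires $\Omega(nB/\log B)$ classical queries when $B\ge10/\alpha$ (Theorem 13).

Hence, up to logarithmic factors, the speedup is exponential in $n$ and quadratic in $B$ at the same time.

The closest earlier result is that of Jiang et al. (2026), who achieved ratio $\frac12-\epsilon$ for set functions ($B=1$) with $O_\epsilon(\log n)$ quantum queries. Theorem 12 shows that their bound is optimal up to a $\log\log n$ factor. We know of no earlier superconstant quantum lower bound for that task.

### Simultaneous simulation of $n$ Grover searches

If $f$ were a sum of univariate functions, the phase $\exp(i\lambda f(x))$ would factorize, and one query would serve $n$ independent Grover searches. For a general $f$, the query entangles the searches, and each one experiences the others as noise. Even a small constant noise rate can destroy Grover's speedup (Regev and Schiff 2008).

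We start from the idea of Soma and Yoshida of cutting each coordinate into intervals. On their intervals, the marginal gain is nearly constant. On ours, it may vary arbitrarily with the level, but it barely depends on the *other coordinates*. Submodularity guarantees that $K$ intervals reduce this dependence by a factor of about $K$.

We learn the values at the left endpoints in advance, and then query only the difference between a point and its rounding to left endpoints. The key lemma (Lemma 8) shows that such a query disturbs a search by about $1/K$ on average, even while all the other searches are in superposition. Preprocessing costs about $K$ queries, and the searches survive for about $K$ steps. We therefore take $K\approx\sqrt B$. The searches leave polylogarithmically many levels per coordinate, and we run a double greedy algorithm on those.

**Notations.** We assume $n\ge2$ and $B\ge1$. We write $\chi_S$ for the indicator vector of $S$, and $[a,b]$ for an interval of integers. Let $\partial_e(a,b;y)$ be the change in $f$ when coordinate $e$ moves from $a$ to $b$ and the other coordinates are as in $y$. Lattice submodularity gives
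$$0\le\partial_e(a',b';y)-\partial_e(a',b';y')\le\partial_e(a,b;y)-\partial_e(a,b;y') \tag{2}$$
whenever $y\le y'$ and $[a',b']\subseteq[a,b]$. For random vectors, $X\preceq Y$ denotes stochastic domination, and $F(X)=\mathbb Ef(X)$. The coordinates of the random vector $U_r$ are independently $B$ with probability $r$ and $0$ otherwise.

## 2 Related work

Gottschalk and Peis (2015) obtained ratio $\frac13$ for (1). Niazadeh, Roughgarden, and Wang (2018) obtained ratio $\frac12$ for its continuous version, and their algorithm uses $O(nB)$ queries when run on a grid. Ene and Nguyen (2016) reduced DR-submodular functions to set functions, but the reduction needs concavity. Chen, Feldman, and Karbasi (2019) and Ene, Nguyen, and Vladu (2018) gave double greedy algorithms that move all coordinates together. Section 3.2 combines this idea with the one-coordinate game of Niazadeh et al.

For set functions, a constant ratio above $\frac14$ needs $\Omega(n/\log n)$ classical queries (Li et al. 2022). Lee, Santha, and Zhang (2021) asked for the quantum query complexity of submodular maximization, and Jiang et al. (2026) established an exponential separation. Reading many derivatives from one phase query goes back to Bernstein and Vazirani (1997) and Jordan (2005), and we claim no novelty for that primitive (Lemma 4).

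## 3 Algorithms

We first give a double greedy algorithm that works on short lists of levels. We then show how to sketch all coordinates at once, and finally how to find the lists.

Fix $\epsilon\le1/20$. Let $L=\lceil c_0\log(nB/\epsilon)\rceil$ for a large constant $c_0$, and let $\delta=2^{-L}$ and $p=\epsilon^2$. The notation $\widetilde O$ hides polynomials in $L/\epsilon$. A quantity is *negligible* if it is at most $\delta$ times a fixed polynomial in $n,B,L,1/\epsilon$. We choose $c_0$ so that every negligible quantity below is smaller than the inverse polynomial with which it is compared.

We use two standard quantum subroutines, each with failure probability at most $\delta$.

- The maximum of $k$ values can be found with $O(L\sqrt k)$ queries (Dürr and Høyer 1996).
- Suppose that a unitary procedure passes a check with probability at least $1/k$. Then $O(L\sqrt k)$ uses of it and its inverse yield a sample of its output conditioned on passing (Brassard et al. 2002).

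### 3.1 Smooth random vectors

A random vector is *smooth* if its coordinates are independent and each takes each of the values $0$ and $B$ with probability at least $\epsilon$. For $a\le b$ and $0<r\le\frac12$, define the *interaction*
$$I^r_e(a,b)=\mathbb E\,\partial_e(a,b;U_r)-\mathbb E\,\partial_e(a,b;U_{1-r}),$$
and let $I_e=I_e^p$. The interaction is non-negative, and $I^r_e(a,b)+I^r_e(b,c)=I^r_e(a,c)$. Every smooth $X$ satisfies $U_p\preceq X\preceq U_{1-p}$. Hence
$$|\mathbb E\,\partial_e(a,b;X)-\mathbb E\,\partial_e(a,b;X')|\le I_e(a,b)\quad\text{for smooth }X,X'. \tag{3}$$
Let $d_e(a,b)$ be the maximum of $|\mathbb E\,\partial_e(a,b;X)|$ over smooth $X$, and let $w_e=\max_{a,b}d_e(a,b)\le\mathrm{OPT}$.

**Lemma 1.** *The following hold.*

1. $\sum_eI_e^r(0,B)\le2\,\mathrm{OPT}/r$.
2. $\sum_ew_e\le3\,\mathrm{OPT}/\epsilon^2$.
3. *Obtain $X$ from a vector $o$ by independently replacing each coordinate with $0$ or $B$, with probability $\epsilon$ each. Then $F(X)\ge(1-2\epsilon)f(o)$.*

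*Proof.* (1) The function $r\mapsto F(U_r)$ has the non-increasing derivative $\sum_e\mathbb E\,\partial_e(0,B;U_r)$, and takes values in $[0,\mathrm{OPT}]$. Its derivative is therefore at most $\mathrm{OPT}/r$ at $r$, and at least $-\mathrm{OPT}/r$ at $1-r$.

(2) For each $e$, choose $a_e,b_e$ with $\mathbb E\,\partial_e(a_e,b_e;X)=w_e$ for some smooth $X$. Give coordinate $e$ masses $\frac14,\frac14,\frac12$ on $0,B,a_e$. Move the last mass to $b_e$, one coordinate at a time. By (3), $F$ increases by at least $\frac12\sum_e(w_e-I_e(0,B))$. The increase is at most $\mathrm{OPT}$, and the claim follows from part 1.

(3) If $g$ is a non-negative submodular set function and $S$ contains each element independently with probability $r$, then $\mathbb Eg(S)\ge(1-r)g(\emptyset)$ (Feige, Mirrokni, and Vondrák 2011). Apply this to setting coordinates to $0$ with $r=\epsilon/(1-\epsilon)$, and then to setting coordinates to $B$ with $r=\epsilon$. ∎

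### 3.2 Double greedy algorithm on short lists

For functions $g,h$ on a set of levels, let
$$\Pi(z,o)=\tfrac12\bigl(g(z)+h(z)\bigr)-\max\{g(o)-g(z),\ h(o)-h(z)\}.$$
The next lemma is essentially due to Niazadeh, Roughgarden, and Wang (2018). Appendix A contains a proof.

**Lemma 2.** *Let $\{0,B\}\subseteq C\subseteq[0,B]$. Let $g,h:C\to\mathbb R$ satisfy $g(0)=h(B)=0$, with $g-h$ non-decreasing. Then some distribution $\nu$ on $C$ satisfies $\mathbb E_{z\sim\nu}\Pi(z,o)\ge0$ for every $o\in C$.*

Suppose that each $e$ has a list $C_e\supseteq\{0,B\}$. Let $R=\lceil\epsilon^{-3}\rceil$ and $\mu=(1-2\epsilon-\epsilon^3)/R$. We use smooth random vectors of the following form. Coordinate $e$ has mass $\epsilon$ on $0$, mass $\epsilon$ on $B$, and mass $\epsilon^3$ spread uniformly over $C_e$. The remaining mass is divided into $R$ *slots* of mass $\mu$. In both $X^k$ and $Y^k$, the first $k$ slots hold distributions $\nu_e^1,\dots,\nu_e^k$. The other slots hold $0$ in $X^k$ and $B$ in $Y^k$.

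> **Algorithm 1** Double greedy algorithm on lists
>
> **Input:** $f$, lists $(C_e)_{e\in E}$, and $\epsilon$.
>
> 1. For $k=1,\dots,R$, do the following for all $e$ together.
>    - Estimate $g(z)=\mathbb E\,\partial_e(0,z;X^{k-1})$ and $h(z)=\mathbb E\,\partial_e(B,z;Y^{k-1})$ for $z\in C_e$.
>    - Using the estimates, choose $\nu_e^k$ on $C_e$ to maximize $\min_{o\in C_e}\mathbb E_{z\sim\nu_e^k}\Pi(z,o)$.
> 2. Return a sample of $X^R$.

**Lemma 3.** *If all estimates for $e$ have error at most $\xi_e$, then for every vector $o$,*
$$2F(X^R)\ge(1-2\epsilon)f(o)-\sum_e\min_{z\in C_e}d_e(o_e,z)-6\sum_e\xi_e-4\epsilon\,\mathrm{OPT}.$$

*Proof.* Let $\tilde o_e\in C_e$ attain the minimum. Define $O^k$ like $X^k$, but with $\tilde o_e$ in the unfilled slots. Then $O^R$, $X^R$, and $Y^R$ have the same distribution. Changing the vector of Lemma 1(3) into $O^0$ one coordinate at a time gives
$$F(O^0)\ge(1-2\epsilon)f(o)-\sum_ed_e(o_e,\tilde o_e)-\epsilon^3\sum_ew_e. \tag{4}$$

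Fix $k$, and fill slot $k$ one coordinate at a time. Consider the turn of $e$, and let $z\sim\nu_e^k$. Write $M_e(X)=\mathbb E\,\partial_e(0,B;X)$.

The intermediate version of $X$ lies between $X^{k-1}$ and $X^k$ in the order $\preceq$. By (2), $F(X)$ increases by at least
$$\mu\bigl(\mathbb Eg(z)-M_e(X^{k-1})+M_e(X^k)\bigr).$$
Similarly, $F(Y)$ increases by at least $\mu\bigl(\mathbb Eh(z)-M_e(Y^k)+M_e(Y^{k-1})\bigr)$.

The intermediate version of $O$ lies between $X^{k-1}$ and $Y^{k-1}$. Hence $F(O)$ decreases by at most
$$\mu\,\mathbb E\max\{g(\tilde o_e)-g(z),\,h(\tilde o_e)-h(z)\}\le\mu\bigl(\tfrac12\mathbb E[g(z)+h(z)]+6\xi_e\bigr).$$
This inequality uses Lemma 2, which applies because $X^{k-1}\preceq Y^{k-1}$, and the fact that $\Pi$ is known within $3\xi_e$.

We sum over $e$ and $k$. The terms involving $M_e$ telescope to $M_e(X^0)-M_e(Y^0)\le I_e(0,B)$. Since $F(X^0),F(Y^0)\ge0$, we get
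$$F(O^0)-F(X^R)\le F(X^R)+\frac\mu2\sum_eI_e(0,B)+6\sum_e\xi_e.$$
The claim follows from (4), Lemma 1, and $\mu\le\epsilon^3$. ∎

### 3.3 Sketching all coordinates at once

For any real $\lambda$, two queries implement $|x\rangle\mapsto\exp(i\lambda f(x))|x\rangle$.

**Lemma 4.** *Let $X$ have a known product distribution in which $X_e$ takes each of two distinct levels $a_e,b_e$ with probability at least $\rho$. With two queries, we can generate complex random variables $(\zeta_e)_{e\in E}$ with $|\zeta_e|\le1/\rho$ and $\mathbb E\zeta_e=\mathbb E\exp(i\lambda\,\partial_e(a_e,b_e;X))$.*

*Proof.* Activate each coordinate independently with probability $2\rho$. Prepare an active coordinate in the state $(|a_e\rangle+|b_e\rangle)/\sqrt2$. Sample an inactive one from the remaining mass of $X_e$. Then apply the phase $\exp(i\lambda f)$.

Conditioned on $e$ being active, its reduced state is the mixture over $X$ of
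$$\bigl(|a_e\rangle+\exp(i\lambda\,\partial_e(a_e,b_e;X))|b_e\rangle\bigr)/\sqrt2.$$
Measure the Pauli observable $\sigma_x$ or $\sigma_y$ according to a fair coin. The mean of the $\pm1$ outcome is the expected cosine or sine of the phase, respectively. Let $\zeta_e$ be the outcome times $1/\rho$ or $i/\rho$, respectively. For inactive $e$, let $\zeta_e=0$. ∎

**Scales.** Label $E$ with binary strings of length $\lceil\log_2n\rceil$. Consider the $O(\log n)$ sets $S$ defined by fixing one bit. We find the maximum $V$ of $f(z\chi_S)$ over these sets and all levels $z$, using $\widetilde O(\sqrt B)$ queries.

Every vector is a join of $n$ vectors $z\chi_{\{e\}}$, each of which is a meet of at most $n$ vectors $z\chi_S$. A non-negative lattice submodular function is subadditive under both operations, so $V\le\mathrm{OPT}\le n^2V$. We may thus assume $V>0$. The *scales* are the numbers $2^jV/n\le200Ln^2V$ with $j=0,1,\dots$. There are at most $L$ scales, and the largest exceeds $100L\cdot\mathrm{OPT}$.

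**Light intervals.** A *bracket* is a pair of random vectors $Y^-\le Y^+$ with $U_p\preceq Y^-$ and $Y^+\preceq U_{1-p}$. An interval $[a,b]$ is *$\eta$-light* for $e$ if every bracket satisfies
$$\Pr\bigl[\partial_e(a,b;Y^-)-\partial_e(a,b;Y^+)>\eta\bigr]\le2\delta.$$
By (2), subintervals of an $\eta$-light interval are $\eta$-light. All our thresholds $\eta$ are at least $\mathrm{OPT}/\mathrm{poly}(n,B,L,1/\epsilon)$, so lightness implies
$$I_e(a,b)\le\eta+4\delta\,\mathrm{OPT}\le2\eta. \tag{5}$$

**Lemma 5.** *Let $q=p/(6L)$. Given $\eta$ and an interval $[a_e,b_e]$ for each $e$, we can accept or reject every interval using $\widetilde O(1)$ queries in total. Except with negligible probability, accepted intervals are $\eta$-light, and rejected ones satisfy $I^q_e(a_e,b_e)\ge\eta/40$.*

*Proof.* Singletons can be accepted at once, so assume $a_e<b_e$. Let $\rho=2q$. Let $X^-$ and $X^+$ be independent, each with independent coordinates. The coordinate $X_e^-$ has mass $\rho$ on each of $a_e,b_e,B$, and the rest on $0$. The coordinate $X^+_e$ has mass $\rho$ on each of $a_e,b_e,0$, and the rest on $B$.

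Fix $e$, and let $D^\pm=\partial_e(a_e,b_e;X^\pm)$ and $W=D^--D^+$. For $\lambda$ uniform in $(0,2/\eta)$, let
$$\kappa=\mathbb E[1-\cos\lambda W]=\mathbb E\Bigl[1-\frac{\sin(2W/\eta)}{2W/\eta}\Bigr].$$
Then $\frac12\Pr[|W|\ge\eta]\le\kappa\le\mathbb E|W|/\eta$. Two independent uses of Lemma 4 with a common $\lambda$ give the unbiased estimator $1-\mathrm{Re}(\zeta_e^-\overline{\zeta_e^+})$. With $O(L/\rho^4)$ repetitions, we estimate $\kappa$ within $1/40$ for every $e$. We accept if the estimate is at most $1/20$.

Suppose that we reject. Then $\mathbb E|W|\ge\eta/40$. Both $X^-$ and $X^+$ lie between $X^-\wedge X^+\succeq U_q$ and $X^-\vee X^+\preceq U_{1-q}$. Hence $\mathbb E|W|\le I_e^q(a_e,b_e)$.

Suppose that we accept. Then $\Pr[|W|\ge\eta]<\frac14$. Let $m^\pm$ be medians of $D^\pm$. By independence, $W\ge m^--m^+$ with probability at least $\frac14$, so $m^--m^+<\eta$. We now amplify as in Bollobás and Thomason (1987). Since $3\rho L=p$, the join of $L$ independent copies of $X^-$ is dominated by $U_p$. Every bracket therefore satisfies
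$$\Pr[\partial_e(a_e,b_e;Y^-)>m^-]\le\Pr[D^->m^-]^L\le\delta.$$
Symmetrically, $\Pr[\partial_e(a_e,b_e;Y^+)<m^+]\le\delta$. Thus the interval is $\eta$-light. ∎

Let $A=1000L^2/\epsilon^2$ and $P=\lceil A/\epsilon\rceil$. Let $K\ge P$ be an integer with $K=\widetilde O(\sqrt B)$, to be fixed in Lemma 9.

**Lemma 6.** *With $\widetilde O(K)$ queries and negligible failure probability, we can find the following for each $e$: a scale $s_e$ and, for each $k\in\{1,P,K\}$, a partition of $[0,B]$ into at most $k$ intervals that are $(s_e/k)$-light. Moreover, if $t_e$ is the smallest scale that is at least $\max\{s_e,w_e\}$, then*
$$\sum_es_e\le\sum_et_e\le A\cdot\mathrm{OPT}. \tag{6}$$

*Proof.* For each scale $s$ and each $k$, start from $[0,B]$. Test intervals with $\eta=s/k$, and bisect those that are rejected. A coordinate gives up at its $k$th rejection. All coordinates proceed together, so $2k$ uses of Lemma 5 suffice. Let $s_e$ be the smallest scale at which $e$ gives up for none of the three values of $k$.

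Rejected intervals at the same depth are disjoint, and there are at most $L$ depths. Hence there are at most $40kL\,I_e^q(0,B)/s$ rejections, and every scale $s>40L\,I_e^q(0,B)$ succeeds. Such a scale exists because $I_e^q(0,B)\le2\,\mathrm{OPT}$. It follows that $s_e\le V/n+80L\,I_e^q(0,B)$. Since $t_e\le s_e+2w_e$, Lemma 1 gives
$$\sum_et_e\le(1+960L^2/\epsilon^2+6/\epsilon^2)\,\mathrm{OPT}\le A\cdot\mathrm{OPT}.\qquad∎$$

From now on, we condition on the success of the computation of $V$ and of Lemma 6.

**Lemma 7.** *In the setting of Lemma 4, suppose that $X$ is smooth and $1/\rho=\widetilde O(1)$. With $\widetilde O(1)$ queries and negligible failure probability, we can estimate $\mathbb E\,\partial_e(a_e,b_e;X)$ within $s_e/P$ for every $e$.*

*Proof.* Let $D=\partial_e(a_e,b_e;X)$, and define $D'$ from an independent copy $X'$. The pair $(X\wedge X',X\vee X')$ is a bracket, and $[0,B]$ is $s_e$-light. By (2), $|D-D'|\le s_e$ except with probability $2\delta$. Fixing a suitable value of $D'$, we find that $|D-\mathbb ED|\le3s_e$ except with probability $2\delta$.

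Suppose that we know $c$ with $|c-\mathbb ED|\le s$ for a scale $s\ge s_e$. Let $\lambda=1/(10Ps)$. Whenever $|D-c|\le4s$, we have
$$\Bigl|\frac{\sin\lambda(D-c)}\lambda-(D-c)\Bigr|\le\frac{\lambda^2(4s)^3}6\le\frac s{3P}.$$
The complementary event has probability at most $2\delta$, and contributes at most $s/(3P)$ to the expected error. By repeating Lemma 4, we estimate $\mathbb E\exp(i\lambda D)$ within $1/(30P^2)$. This gives $\mathbb E\sin(\lambda(D-c))/\lambda$ within $s/(3P)$. Altogether, we learn $\mathbb ED$ within $s/P\le s/2$.

Start with $c=0$ at the largest scale and descend to $s_e$. The frequency depends only on the scale, so all coordinates share the queries. ∎

### 3.4 Algorithm with $\widetilde O(\sqrt B)$ oracle calls

Call the intervals for $k=P$ *coarse*. Call the intervals in the common refinement of the partitions for $k=P$ and $k=K$ *fine*. Each $e$ has at most $2K$ fine intervals, all of them $(s_e/K)$-light. Let $\ell_e(z)$ be the left endpoint of the fine interval containing $z$. Define
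$$G_e(z)=\mathbb E\,\partial_e(0,z;U_{1/2}),\qquad\phi_e(z)=G_e(z)-G_e(\ell_e(z)).$$

Think of each coordinate $e$ as a party with its own quantum workspace. It wants to call the oracle $\mathcal O_e:|z\rangle\mapsto\exp(i\lambda\phi_e(z))|z\rangle$. Since $\phi_e(0)=0$, a party can skip a call, or make a controlled call, by loading $0$ into its query register. We now prove the key lemma.

**Lemma 8.** *Fix $\lambda>0$. Suppose that each party $e$ has an algorithm making at most $T$ calls to $\mathcal O_e$ and $\mathcal O_e^{-1}$ alternately. With $O(LT)$ queries to $f$, we can simulate all $n$ algorithms so that*
$$\sum_e\Delta_e\le\frac{18LT\lambda A\cdot\mathrm{OPT}}K+nT\delta,$$
*where $\Delta_e$ is the total variation distance between the simulated and true output distributions of party $e$.*

*Proof.* An *attempt* at a call is the following operation.

1. Draw $u$ uniformly from $(\frac14,\frac12)$.
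2. Draw a mask $\omega\in\{B,0,*\}^E$ whose coordinates independently take these values with probabilities $u,\frac34-u,\frac14$. Write $z^\omega$ for $z$ with $z_e$ replaced by $\omega_e$ whenever $\omega_e\ne*$.
3. Using four queries, multiply each basis state $|z\rangle$ of the $n$ query registers by $\exp(i\lambda\Phi(z))$, where
$$\Phi(z)=f(z^\omega)-f(\ell(z)^\omega),\qquad\ell(z)=(\ell_e(z_e))_{e\in E}.$$
4. Tell party $e$ whether $\omega_e=*$. If so, we say that it is *served*.

In an *ideal attempt*, a party is served with probability $\frac14$, and $\mathcal O_e$ is applied exactly when it is served. We compare the two using the quantities
$$\alpha_e=\max_{a,\,x}\bigl|\partial_e(\ell_e(a),a;x^\omega)-\phi_e(a)\bigr|,\qquad\beta_e(z)=\partial_e(0,B;\ell(z)^\omega)-\partial_e(0,B;z^\omega).$$
Both are non-negative, and neither depends on $\omega_e$ or $z_e$.

**Claim.** *We have $\mathbb E[\alpha_e\mid u]\le2s_e/K$ for every $u$, and $\sum_e\mathbb E\beta_e(z)\le4\sum_es_e/K$ for every $z$.*

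*Proof.* Fix $u$, and let $U$ be an independent copy of $U_{1/2}$. The pair $(0^\omega\wedge U,\ (B\chi_E)^\omega\vee U)$ is a bracket because $p\le\frac18$. It encloses $U$ and every $x^\omega$. By (2) and a union bound over the fine intervals, except with probability $4K\delta$ we have
$$|\partial_e(\ell_e(a),a;x^\omega)-\partial_e(\ell_e(a),a;U)|\le s_e/K\quad\text{for all }a,x.$$
The left side is always at most $2\,\mathrm{OPT}$. Averaging over $U$ and $\omega$ proves the first bound.

Now fix $z$, and let $\psi(u)=\mathbb E[\Phi(z)\mid u]$. Moving from $\ell(z)^\omega$ to $z^\omega$ one coordinate at a time gives
$$\Bigl|\Phi(z)-\sum_{e:\,\omega_e=*}\phi_e(z_e)\Bigr|\le\sum_{e:\,\omega_e=*}\alpha_e.$$
Hence $\psi(u)$ is within $\sum_es_e/(2K)$ of $\frac14\sum_e\phi_e(z_e)$, a number that does not depend on $u$.

On the other hand, increasing $u$ moves mass from $0$ to $B$ in every coordinate of $\omega$. Thus $\psi'(u)=-\sum_e\mathbb E[\beta_e(z)\mid u]$, and
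$$\sum_e\mathbb E\beta_e(z)=4\bigl(\psi(\tfrac14)-\psi(\tfrac12)\bigr)\le4\sum_es_e/K.\qquad∎$$

We return to the lemma. Fix $e$, $\omega$, and the other coordinates $z_{-e}$. If $e$ is not served, then $\Phi$ does not depend on $z_e$. If it is served, then with $a=\ell_e(z_e)$,
$$\Phi(z_e,z_{-e})-\Phi(0,z_{-e})=\partial_e(a,z_e;z^\omega)-\bigl[\partial_e(0,a;\ell(z)^\omega)-\partial_e(0,a;z^\omega)\bigr].$$
By (2), the expression in square brackets lies between $0$ and $\beta_e(z)$. Up to a global phase, the unitary acting on party $e$ is therefore within $\lambda(\alpha_e+\beta_e(z))$ of $\mathcal O_e$ in operator norm.

Consider an arbitrary joint state of the parties before the attempt. The phase operation is diagonal in $z$. Hence the resulting reduced state of party $e$ is unchanged if we first measure $z_{-e}$. Also, the event that $e$ is served is independent of $(u,\omega_{-e})$. It follows that the real and ideal attempts give reduced states of $e$ at trace distance at most $\lambda\,\mathbb E[\alpha_e+\beta_e(z)]$.

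In this expectation, $z$ is distributed as a measurement of all the query registers. That distribution is the same for every $e$, and is independent of $\omega$. By the claim and (6), the distances sum over $e$ to at most $6\lambda A\cdot\mathrm{OPT}/K$.

We replace each call by $3L$ attempts, using $-\lambda$ for inverse calls. Once served, a party skips the remaining attempts for that call. With ideal attempts, it misses a call with probability $(3/4)^{3L}\le\delta$. Ideal attempts and local operations are channels on a single party, so they do not increase trace distance. The errors of the $3LT$ attempts therefore add up, which gives the stated bound. ∎

**Lemma 9.** *With $\widetilde O(\sqrt B)$ queries, we can compute lists $C_e\supseteq\{0,B\}$ of size $\widetilde O(1)$ with the following property. Conditioned on the success of the estimates made before the search, every fixed vector $o$ satisfies*
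$$\mathbb E\sum_e\min_{z\in C_e}d_e(o_e,z)\le20\epsilon\,\mathrm{OPT}.$$

*Proof.* Consider the left endpoint $b$ of a fine interval, and the left endpoint $a$ of the coarse interval containing it. By Lemma 7, we estimate $\mathbb E\,\partial_e(a,b;X)$, where each coordinate of $X$ has mass $\frac14$ on each of $0$, $B$, and its own two endpoints. Call the estimate $H_e(b)$, and let it be $0$ if $a=b$. This needs at most $2K$ uses of the lemma.

Extend $H_e$ by $H_e(z)=H_e(\ell_e(z))+\phi_e(z)$. By (3) and (5),
$$|H_e(z)-(G_e(z)-G_e(a))|\le3s_e/P \tag{7}$$
throughout the coarse interval that starts at $a$. In particular, $|H_e(z)|\le2t_e$.

Let $m=16P^2L$. For a scale $t$, let $\lambda=1/(2t)$. Party $e$ runs the following search for each coarse interval $J$ and each multiple $\tau$ of $t/m$ with $|\tau|\le2t$.

1. Prepare a uniform superposition of $z\in J$, and $m$ qubits in the state $|+\rangle$.
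2. Give each qubit the relative phase $\lambda(H_e(z)-\tau)$. This uses one controlled call to $\mathcal O_e$ per qubit, because $H_e-\phi_e$ is known.
3. Say that the procedure passes if all the qubits are found in $|+\rangle$. Apply amplitude amplification for passing probability $1/(2B+2)$, and add the level obtained, if any, to $C_e$.

For each scale, a party adds $O(Pm)$ levels and makes at most $T=O(Pm^2L\sqrt B)$ calls, including padding to make the calls alternate. The bound $T$ does not depend on $K$. We set $K=\lceil L^2TA/\epsilon\rceil=\widetilde O(\sqrt B)$, and simulate each scale by Lemma 8.

We first analyze party $e$ with its true oracle. Consider the scale $t=t_e$, the interval $J\ni o_e$, and a target with $|\tau-H_e(o_e)|\le t/m$. Level $z$ passes with probability
$$\cos^{2m}\frac{H_e(z)-\tau}{4t},$$
where the angle has absolute value at most $1$. For $z=o_e$, this probability is at least $\frac12$. If $|H_e(z)-\tau|>t/P$, it is at most $\exp(-m/(16P^2))\le\delta$.

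Thus, except with negligible probability, the search returns $z\in J$ with $|H_e(z)-H_e(o_e)|\le2t_e/P$. By (7), we then have $|G_e(z)-G_e(o_e)|\le8t_e/P$. By (3) and (5), this gives $d_e(o_e,z)\le10t_e/P$.

In the simulation, the failure probability increases by at most $\Delta_e^{(t_e)}$, the distance in Lemma 8 at scale $t_e$. A failure costs at most $w_e\le t_e$. Up to a negligible multiple of $\mathrm{OPT}$, the expectation in the statement is therefore at most
$$\frac{10}P\sum_et_e+\sum_tt\sum_e\Delta_e^{(t)}\le10\epsilon\,\mathrm{OPT}+L\cdot\frac{9LTA\cdot\mathrm{OPT}}K\le19\epsilon\,\mathrm{OPT}.\qquad∎$$

> **Algorithm 2** Quantum algorithm for (1)
>
> **Input:** An oracle for $f$, and $\epsilon>0$.
>
> **Assumption:** $f$ is non-negative, integer-valued, and lattice submodular.
>
> 1. Compute $V$ and the scales.
> 2. Compute the partitions by Lemma 6.
> 3. Compute the lists $C_e$ by Lemma 9.
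> 4. Run Algorithm 1, obtaining its estimates from Lemma 7.
>
> If $V=0$ or a step cannot be completed, return the zero vector.

**Theorem 10.** *For every $\epsilon\in(0,\frac12)$, there is a quantum algorithm for (1) with ratio $\frac12-\epsilon$ that makes $\sqrt B\cdot\mathrm{poly}(\log(nB),1/\epsilon)$ queries.*

*Proof.* Steps 1–3 of Algorithm 2 use $\widetilde O(\sqrt B)$ queries. In Step 4, each level of $C_e$ has mass at least $\epsilon^3/|C_e|$. Hence Lemma 7 applies, and $2R\max_e|C_e|=\widetilde O(1)$ uses of it suffice.

With probability at least $1-\epsilon$, the value $V$ and all tests and estimates are correct. In that case $\sum_e\xi_e=\sum_es_e/P\le\epsilon\,\mathrm{OPT}$. Apply Lemmas 3 and 9 to an optimal $o$. Since $f\ge0$, the expected value of the output is at least
$$\tfrac12\bigl((1-\epsilon)(1-12\epsilon)-20\epsilon\bigr)\mathrm{OPT}\ge(\tfrac12-17\epsilon)\,\mathrm{OPT}.$$
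Rescaling $\epsilon$ completes the proof. ∎

**Remark 11.** The theorem also covers a box $0\le x\le\mathbf B$ with unequal sides. Apply it to the lattice submodular function $x\mapsto f(x\wedge\mathbf B)$ with $B=\|\mathbf B\|_\infty$.

## 4 Lower bounds

Both bounds in this section hold for functions whose values have $O(\log(nB))$ bits.

**Theorem 12.** *For every constant $\gamma>0$, a quantum algorithm for (1) with ratio $\frac14+\gamma$ makes $\Omega(\sqrt B+\log n/\log\log n)$ queries.*

The first term is the quantum form of Soma and Yoshida's observation. If $f$ is the indicator of one hidden level of one coordinate, then the problem is unstructured search, which needs $\Omega(\sqrt B)$ queries (Bennett et al. 1997).

For the second term, we divide the optimal value evenly among $\Theta(\log n/\log\log n)$ groups of elements. The marginal gains in different groups have very different magnitudes. We show that each term in the output probability of a $T$-query algorithm is sensitive to only $O(T)$ of these magnitudes. The proof is in Appendix B.

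**Theorem 13.** *For every constant $\alpha\in(0,1]$ and all $B\ge10/\alpha$, a classical randomized algorithm for (1) with ratio $\alpha$ makes $\Omega(nB/\log B)$ queries.*

The proof is in Appendix C.

## 5 Conclusions

For every constant ratio strictly between $\frac14$ and $\frac12$, the quantum query complexity of (1) is $\sqrt B$ up to factors polylogarithmic in $nB$. The one-coordinate search identified by Soma and Yoshida thus accounts for nearly the whole quantum cost.

Our bounds concern queries rather than running time, and we have not optimized the powers of $\log(nB)$ and $1/\epsilon$. It remains open whether the $\log\log n$ gap for set functions can be closed, and whether the simultaneous search extends to budget constraints.

## Appendix A. Proof of Lemma 2

Let $\alpha=\max g\ge0$ and $\beta=\max h\ge0$. Define the non-negative functions $u=\alpha-g$ and $v=\beta-h$. Choose $\nu$ to minimize $r=\max\{\mathbb E_\nu u,\mathbb E_\nu v\}$. If $r=0$, then $\nu$ is supported on common maximizers of $g$ and $h$, and we are done. Assume $r>0$.

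By the minimax theorem, there is $\theta$ with $0\le\theta\le1$ such that $\theta u+(1-\theta)v\ge r$ on $C$, with equality on the support of $\nu$. Since $g-h$ is non-decreasing and $g(0)=h(B)=0$, we have $h\ge0$ at a maximizer of $g$, and $g\ge0$ at a maximizer of $h$. Evaluating at these two levels gives $(1-\theta)\beta\ge r$ and $\theta\alpha\ge r$. Hence $0<\theta<1$, $\mathbb E_\nu u=\mathbb E_\nu v=r$, and $\alpha+\beta\ge4r$. Consequently,
$$\tfrac12\mathbb E_\nu[g+h]=\tfrac12(\alpha+\beta)-r\ge r.$$

For $z$ in the support, write $u(z)=r\sigma_z/\theta$ and $v(z)=r(1-\sigma_z)/(1-\theta)$. Then $0\le\sigma_z\le1$ and $\mathbb E\sigma_z=\theta$. For any $o\in C$, there is $\sigma$ with $0\le\sigma\le1$ such that $u(o)\ge r\sigma/\theta$ and $v(o)\ge r(1-\sigma)/(1-\theta)$. Therefore
$$\max\{g(o)-g(z),h(o)-h(z)\}\le r\max\Bigl\{\frac{\sigma_z-\sigma}\theta,\frac{\sigma-\sigma_z}{1-\theta}\Bigr\}\le r\Bigl(\frac{\sigma_z(1-\sigma)}\theta+\frac{\sigma(1-\sigma_z)}{1-\theta}\Bigr).$$
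The right side has expectation $r$, so $\mathbb E_\nu\Pi(z,o)\ge0$. ∎

## Appendix B. Proof of Theorem 12

It remains to prove the bound $\Omega(\log n/\log\log n)$. It suffices to treat set functions, because composing one with $x\mapsto\{e:x_e\ge1\}$ gives an instance for any $B$. We use the polynomial method (Beals et al. 2001). The counting step follows Goemans' bound on geometric sequences of subset sums (see Radzik 1992). Symbols in this appendix are independent of those in Section 3.

Let $\|\xi\|$ be the distance from $\xi$ to $2\pi\mathbb Z$. We first encode an integer so that it is visible only in one band of frequencies.

**Lemma 14.** *Let $a_0$ be a constant, and let $W\ge C\ge1$ be integers. There are integer-valued random variables $w_0,\dots,w_{a_0}$ such that*

1. *$|w_a-Wa|\le W$ with probability $1-O(1/C)$;*
2. *$\mathbb E\exp(i\xi w_a)=0$ if $\|\xi\|>C/W$;*
3. *$\mathbb E\exp(i\xi w_a)$ does not depend on $a$ if $\|\xi\|\le1/(CW)$.*

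*Proof.* Fix a real Schwartz function $\kappa$ whose Fourier transform is $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. For integers $t$, let $Q(t)=\kappa(t/C)/C$. By Poisson summation, $\sum_tQ(t)\exp(i\xi t)=1$ when $\|\xi\|\le1/C$.

The sequence $\nu_a(t)=Q(t-a)-Q(t)$ sums to zero, and has $\ell_1$-norm at most $a\|\kappa'\|_1/C$. Let $Z_a$ have mass function proportional to
$$\mathbf 1[t=a]-\nu_a(t)+\sum_{b=0}^{a_0}|\nu_b(t)|.$$
This sequence is non-negative. Its sum is $1+O(1/C)$ and does not depend on $a$. Thus $Z_a=a$ with probability $1-O(1/C)$. For $\|\xi\|\le1/C$, the first two terms have transform $\exp(i\xi a)-(\exp(i\xi a)-1)=1$. In this range, $\mathbb E\exp(i\xi Z_a)$ is therefore independent of $a$.

Next, fix a Schwartz probability density $\psi$ whose Fourier transform vanishes for $|\xi|\ge1$. Let $Z$ be independent of $Z_a$, with mass $(C/W)\psi(Ct/W)$ at each integer $t$. By Poisson summation, these masses sum to $1$, and the characteristic function of $Z$ vanishes for $\|\xi\|>C/W$. Since $\psi(v)=O(v^{-2})$, we have $\Pr[|Z|>W]=O(1/C)$. Set $w_a=WZ_a+Z$. ∎

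**The instances.** Let $k$ be a large constant depending on $\gamma$. A *block* consists of $k$ elements. Its *type* $\theta$ is a uniformly random subset of them. For a subset $S$ of the block, let
$$c_\theta(S)=|S\cap\theta|\cdot(k-|S\cup\theta|),\qquad a_\theta(S)=k^2c_\theta(S)+2|S|(k-|S|)+1.$$
The function $c_\theta$ is a directed cut function with values between $0$ and $k^2/4$. We have $\mathbb Ec_\theta(S)\le k^2/16$ for every fixed $S$, whereas $\mathbb Ec_\theta(\theta)=k(k-1)/4$.

The mixed second differences of $a_\theta$ are at most $-4$. Hence every table within $1$ of $a_\theta$ is submodular. Such a table also lies between $k^2c_\theta$ and $k^2(c_\theta+1)$.

Let $C=m^2$ and $R=4mC^2$. For $j=1,\dots,m$, group $j$ has $R^{m-j}$ blocks with independent types. We take the largest $m$ for which these fit into $n$ elements, so $m=\Theta(\log n/\log\log n)$. Any remaining elements do not affect $f$.

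A block in group $j$ receives a table whose entries independently encode the numbers $a_\theta(S)$ by Lemma 14, with $W=R^j$. The table is *valid* if every entry satisfies the inequality in part 1. The objective $f$ is the sum of the tables of all blocks.

In each group, mark one uniformly random block. We consider two experiments.

- In the first, all tables are drawn conditioned on validity, given their types. Then $f$ is non-negative and submodular, with values below some $N=\mathrm{poly}(n)$.
- In the second, the marked tables are drawn without conditioning. The oracle still adds $f$ modulo $N$.

The experiments are at total variation distance $O(m/C)=o(1)$.

Let $\theta_j$ be the type of the marked block of group $j$, and let $S_j$ be the part of the output $S$ in that block. Define the *score* as $\frac1{mk^2}\sum_jc_{\theta_j}(S_j)$, which is at most $\frac14$.

In the first experiment, the marks are independent of the instance and the output. Each group has total weight $R^{m-j}\cdot R^j=R^m$. Ratio $\frac14+\gamma$ therefore implies
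$$k^2\,\mathbb E[\text{score}]+1\ge(\tfrac14+\gamma)\,k(k-1)/4.$$
For large $k$ and $m$, the expected score in the second experiment is then at least $\frac1{16}+\frac\gamma{10}$. In that experiment,
$$\Pr\bigl[\text{score}\ge\tfrac1{16}+\tfrac\gamma{20}\bigr]\ge\gamma/5. \tag{8}$$
Fix the marks and the unmarked blocks so that (8) still holds.

**Lemma 15.** *If the algorithm makes $T$ queries, then for each output $S$, the probability $\Pr[S\mid\theta_1,\dots,\theta_m]$ is a sum of functions that each depend on at most $4T$ of the types.*

*Proof.* In the Fourier basis of the value register, a query is diagonal with entries $\exp(i\lambda f(x))$. Moreover, $f(x)$ is a constant plus one entry from each marked table. As a function of the vector $w$ of marked entries, the probability of $S$ is thus a finite linear combination of terms $\exp(i\langle\xi,w\rangle)$. For each term, there are reals $\lambda_1,\dots,\lambda_{2T}$ such that every coordinate of $\xi$ is a subset sum of them.

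Given the types, the expectation of a term factorizes over the entries. By Lemma 14, it can depend on $\theta_j$ only if some entry of the $j$th marked table has a frequency congruent modulo $2\pi$ to a number $y_j$ with
$$1/(CR^j)<|y_j|\le C/R^j.$$

Suppose that this happens for $d$ indices $j$. Consider the $m^d$ sums $\sum_jb_jy_j$ with $b_j\in\{0,\dots,m-1\}$. If two coefficient vectors first differ at $j$, that index contributes more than $1/(CR^j)$ to the difference of their sums. The later indices contribute at most $2mC/R^{j+1}=1/(2CR^j)$. The whole difference has absolute value at most $2mC/R<2\pi$. Hence the sums are distinct modulo $2\pi$.

Each sum is congruent to $\sum_tc_t\lambda_t$ for some integers $0\le c_t<m^2$. Therefore $m^d\le m^{4T}$, that is, $d\le4T$. ∎

*Proof of Theorem 12.* Assume $4T\le m$, as otherwise we are done. Regard $\Pr[S\mid\theta_1,\dots,\theta_m]$ as a function on $\{0,1\}^{km}$. By Lemma 15, it has at most $D=\binom m{4T}2^{4kT}$ nonzero Fourier coefficients. Since it is non-negative, each coefficient is bounded in absolute value by its mean $\Pr[S]$. Hence
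$$\Pr[S\mid\theta_1,\dots,\theta_m]\le D\Pr[S].$$

If the output were independent of the types, Hoeffding's inequality would bound the probability in (8) by $\exp(-2\gamma^2m/25)$. It follows that $D\exp(-2\gamma^2m/25)\ge\gamma/5$. This forces $T=\Omega(m)$. ∎

## Appendix C. Proof of Theorem 13

We adapt the adaptive sensing argument of Arias-Castro, Candès, and Davenport (2013). Independently for each $e$, with probability $\frac12$, place a *spike* at a uniformly random level. Let $v\in\mathbb R^{E\times[0,B]}$ be the indicator vector of the spikes plus independent Gaussian noise with standard deviation
$$\sigma=\frac{\alpha^2}{400\sqrt{2\ln(2B+2)}}.$$
With $Q=\lceil5nB^2/\alpha\rceil$, define
$$f(x)=\Bigl\lfloor Q\Bigl(\frac{\alpha n}{20}+\sum_ev_{e,x_e}\Bigr)\Bigr\rfloor+\|x\|_1(nB-\|x\|_1).$$
The mixed second differences of the first term are less than $2$, and those of the second equal $-2$. Hence $f$ is lattice submodular.

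Let $Z$ be the sum over $e$ of the largest absolute noise in coordinate $e$. Then $\mathbb EZ\le\alpha^2n/400$, so $Z\le\alpha n/20$ except with probability $\alpha/20$. On this event, $f$ is non-negative, $\mathrm{OPT}$ is at least $Q$ times the number of spikes, and
$$f(x)\le Q\bigl(\mathrm{hits}(x)+3\alpha n/20\bigr),$$
where $\mathrm{hits}(x)$ counts the spikes selected by $x$. An algorithm with ratio $\alpha$ thus satisfies
$$\mathbb E[\mathrm{hits}]\ge\alpha(n/2-n/20)-3\alpha n/20=0.3\,\alpha n. \tag{9}$$

Suppose that it makes $T\le n(B+1)$ queries. Fix its random choices so that (9) holds. Strengthen each query so that it returns $\sum_ev_{e,x_e}$ exactly. By Gram–Schmidt orthogonalization, we may assume that the algorithm observes $\langle a_t,v\rangle$ for adaptively chosen orthonormal vectors $a_1,\dots,a_T$. Given the spikes and the earlier answers, each answer is Gaussian with variance $\sigma^2$.

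Let $P_{e,z}$ be the law of the transcript given a spike at $(e,z)$. Let $P_e$ be its law given no spike in coordinate $e$. Conditioning on the other spikes, the chain rule and convexity give
$$\mathrm{KL}(P_e\,\|\,P_{e,z})\le\frac1{2\sigma^2}\mathbb E_{P_e}\sum_ta_t(e,z)^2\le\frac1{\sigma^2}\mathbb E\sum_ta_t(e,z)^2.$$
The last step holds because coordinate $e$ has no spike with probability $\frac12$. These divergences sum over $(e,z)$ to at most $T/\sigma^2$.

For the output $x$, we have $\sum_zP_e[x_e=z]=1$. Pinsker's inequality and the Cauchy–Schwarz inequality now give
$$\mathbb E[\mathrm{hits}]=\frac1{2(B+1)}\sum_{e,z}P_{e,z}[x_e=z]\le\frac n2\Bigl(\frac1{B+1}+\sqrt{\frac T{2\sigma^2n(B+1)}}\Bigr).$$
Together with (9) and $B\ge10/\alpha$, this yields $T\ge\alpha^2\sigma^2n(B+1)/2=\Omega(nB/\log B)$. ∎
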